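# Raising the Critical Values of Weighted Holm Procedures: Sharp Limits for Normal Test Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Guo (2026) showed that, under arbitrary dependence, no critical value of the weighted Holm procedure (WHP) can be raised without losing control of the familywise error rate at level $\alpha$. They proved the same for the weighted alternative Holm procedure (WAP), which orders raw $p$-values, provided that the smallest weight is at least $\alpha$ times the largest. We show that this condition is unnecessary under arbitrary dependence, but that it determines how far WAP can be improved when the null statistics are jointly normal with unit variances and unknown correlations. For $\alpha\le0.05$, the total weight in the denominator of WAP can then be replaced by a constant multiple of the largest total weight of a subfamily that satisfies the condition. Up to the constant, nothing smaller is valid. With $m$ hypotheses and the most favorable weights, the first-step critical values can be multiplied by $(1+o(1))\log m/\{\theta_*\log(1/\alpha)\}$ and by no more, as $m\to\infty$ and then $\alpha\to0$. Here $\theta_*=1$ for independent one-sided tests, $\theta_*=2$ for two-sided tests or nonnegatively correlated one-sided tests, and $\theta_*=4$ for general one-sided tests. In the same models, the thresholds of WHP can be raised by at most 2.6% at $\alpha=0.05$.

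**Key words:** weighted Holm procedures; FWER; optimality; unknown correlation; Ehrhard's inequality.

## 1 Introduction

When hypotheses are of unequal importance, weights can enter Holm's procedure in two ways. The weighted Holm procedure (WHP; Holm, 1979) examines the hypotheses in the order of their weighted $p$-values. The weighted alternative Holm procedure (WAP; Benjamini and Hochberg, 1997) uses the same local levels but follows the raw $p$-values. Both control the familywise error rate (FWER) under arbitrary dependence. Li and Guo (2026) proved that WHP rejects everything that WAP rejects, and that no critical value of WHP can be raised. They obtained the latter property for WAP under the condition
$$
\min_i w_i\big/\max_i w_i\ \ge\ \alpha ,\tag{1}
$$
and noted that it might fail otherwise. We ask how much can be gained when (1) does not hold.

Earlier optimality results for Holm's procedure also allow arbitrary dependence (Lehmann and Romano, 2005; Gordon and Salzman, 2008). For normal statistics, weighted parametric procedures obtain larger critical values from a known correlation matrix (Xie, 2012; Xi et al., 2017). When the correlations are unknown, independence cannot be excluded, so the small correction of Šidák (1967) appears to be all that is available. This is true of WHP but false for WAP. The difference comes from the fact that lowering a $p$-value can reduce the number of rejections of WAP. Such a lack of monotonicity has so far been treated as a defect (Tamhane and Liu, 2008; Li and Guo, 2026).

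The mechanism is simple. A large group of low-weight true nulls can spend its share of $\alpha$ only if it behaves like many separate tests. In that case its smallest $p$-value almost always precedes those of the few high-weight nulls, and WAP stops before reaching them. Thus groups with very different weights cannot all spend their shares under the same distribution.

To prove this for every correlation matrix, we use Ehrhard's (1983) inequality to pass from the upper tail of a Gaussian maximum to its lower tail. That idea is due to Paouris and Valettas (2018), following Kwapień (1994). Related concentration bounds are given by Ding et al. (2015) and Lopes and Yao (2022). Our extremal examples have correlations of order $1/\log m$, the regime studied by Mittal and Ylvisaker (1975). Here the maximum is compared with a threshold that depends on where it is attained, and we know of no earlier bounds of the kind proved below for this event.

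Our main results concern normal statistics. For every weight vector and every $\alpha\le 0.05$, we find the largest valid rescaling of WAP up to a universal constant. As $\alpha\to0$, we show that the critical weight ratio is $\alpha$, $\alpha^2$ or $\alpha^4$, according to the dependence allowed. We then obtain the largest possible gain, with its exact asymptotic constant.

Section 2 gives the models and procedures. Section 3 treats the cases in which little or no improvement is possible. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. The proofs are in Section 7.

## 2 Preliminaries

### 2.1 Notation and models

The hypotheses $H_1,\dots,H_m$ have $p$-values $P_1,\dots,P_m$ and fixed positive weights $w_1,\dots,w_m$. Let $M=\{1,\dots,m\}$, and let $I_0\subseteq M$ index the true nulls. For $I\subseteq M$, put $w_I=(w_i)_{i\in I}$ and $W(I)=\sum_{i\in I}w_i$. Ties between $p$-values are broken in favor of the smaller index. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and
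$$\ell=\log(1/\alpha).$$

We consider four *normal models*. In each, $(X_i)_{i\in I_0}$ is jointly normal with unit variances and a possibly singular correlation matrix. The last column defines a constant $\theta_*$ for each model.

| Model | Null $p$-value | Null means | Null correlations | $\theta_*$ |
|---|---|---|---|---|
| Independent | $\bar\Phi(X_i)$ | $\le0$ | zero | 1 |
| Positive | $\bar\Phi(X_i)$ | $\le0$ | nonnegative | 2 |
| Two-sided | $2\bar\Phi(\lvert X_i\rvert)$ | $0$ | arbitrary | 2 |
| One-sided | $\bar\Phi(X_i)$ | $\le0$ | arbitrary | 4 |

As in Li and Guo (2026), the false null $p$-values are unrestricted and may depend on the true null ones. Every model contains independent uniform null $p$-values, and in every model $\Pr(P_i\le t)\le t$ for $i\in I_0$. A procedure is *valid* in a model if its FWER is at most $\alpha$ for every $I_0$ and every distribution in that model.

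### 2.2 Procedures ordered by raw $p$-values

A *table* is a collection of critical values $c(i,I)\in(0,1)$, for $i\in I\subseteq M$. Its *row* at $I$ is the vector $c(\cdot,I)$.

**Procedure 2.1.** Start with $I=M$, and let $j$ index the smallest raw $p$-value in $I$. If $P_j>c(j,I)$, stop. Otherwise reject $H_j$, remove $j$ from $I$, and repeat while $I$ is nonempty.

WAP has the table $c(i,I)=\alpha w_i/W(I)$. WHP instead selects the $j\in I$ that minimizes $P_j/w_j$, and compares this ratio with the threshold $\alpha/W(I)$.

For a positive vector $x$ and $\rho\in(0,1]$, define the *window sum*
$$
S_\rho(x)=\max\Big\{\sum_{i\in K}x_i:\ \min_{i\in K}x_i\ge\rho\max_{i\in K}x_i\Big\}.
$$
Thus $S_\alpha(w)$ is the largest total weight of a subfamily that satisfies (1). Splitting $K$ at $\rho\max_{i\in K}x_i$ gives
$$
S_{\rho\rho'}(x)\le S_\rho(x)+S_{\rho'}(x).\tag{2}
$$

**Procedure 2.2 (windowed WAP).** For $\rho\in(0,1]$ and $C\ge1$, $\mathrm{WAP}(\rho,C)$ is Procedure 2.1 with
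$$
c(i,I)=\frac{\alpha w_i}{\min\{W(I),\ C\,S_\rho(w_I)\}} .
$$

This procedure rejects everything that WAP rejects. The two terms in the denominator can be far apart. For the harmonic weights $w_i=1/i$,
$$
W(M)\ge\log m,\qquad S_\rho(w)\le1+\log(1/\rho).\tag{3}
$$

## 3 Local tests and first limits

Let $c\in(0,1)^n$, and let $J$ index the smallest of $n$ true null $p$-values. The associated local test rejects if $P_J\le c_J$. Its size in a given model is
$$
\mathcal L(c)=\sup\Pr(P_J\le c_J),
$$
where the supremum is over the distributions in the model. Part (a) of the next lemma is the usual closed testing argument (Marcus et al., 1976).

**Lemma 3.1.** *Fix a normal model.*

*(a) $\mathrm{WAP}(\rho,C)$ is valid if $\mathcal L(c)\le\alpha$ for every vector $c$ with $S_\rho(c)=\alpha/C$.*

*(b) If a table is valid, then $\mathcal L(c)\le\alpha$ for every subvector $c$ of every row.*

Under arbitrary dependence, condition (1) can be dropped from Proposition 6.2 of Li and Guo (2026).

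**Proposition 3.1.** *For every table and nonempty $I$, there is a joint distribution with uniform null $p$-values under which the FWER is at least $\min\{1,\sum_{i\in I}c(i,I)\}$. Hence, under arbitrary dependence, no critical value of WAP can be raised, whatever the weights.*

A procedure is *$p$-value monotone* if its number of rejections is nonincreasing in each $p$-value. WHP has this property. The standard calculation under independence limits what such procedures can do.

**Proposition 3.2.** *(a) If a threshold $\alpha/W(I)$ of WHP is multiplied by $g$, then validity in any of the normal models requires $g\le-\log(1-\alpha)/\alpha$. This bound is below $1.026$ at $\alpha=0.05$.*

*(b) Suppose that a $p$-value monotone procedure rejects everything that Procedure 2.1 rejects. Then its FWER for $m$ independent uniform true nulls is at least $1-\exp\{-\sum_ic(i,M)\}$.*

## 4 Optimality for normal statistics

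### 4.1 Fixed levels and arbitrary weights

Our first theorem shows that, up to a constant, the window sum is the right denominator for WAP.

**Theorem 4.1.** *Let $\alpha\le0.05$. In each normal model, the following hold for all $m$ and all weights.*

*(a) $\mathrm{WAP}(\alpha,40)$ is valid.*

*(b) Every row of a valid table satisfies $S_\alpha(c(\cdot,I))\le\frac52\alpha$. In particular, a row proportional to the weights satisfies $c(i,I)\le\frac52\,\alpha w_i/S_\alpha(w_I)$.*

### 4.2 The exact width of the window

For small $\alpha$ the constants can be taken close to one, and the models separate.

**Theorem 4.2.** *Fix a normal model, a positive $\theta\ne\theta_*$, and $\varepsilon\in(0,1)$. There is $\alpha_0>0$ such that the following hold for every $\alpha\le\alpha_0$ and for vectors $c$ of any length.*

*(a) If $\theta>\theta_*$ and $S_{\alpha^\theta}(c)\le\alpha$, then*
$$\mathcal L(c)\le S_{\alpha^\theta}(c)+\varepsilon\alpha .$$
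*Consequently, $\mathrm{WAP}(\alpha^\theta,1/(1-\varepsilon))$ is valid for all $m$ and all weights.*

*(b) If $\theta<\theta_*$, there is $t_0=t_0(\alpha,\theta,\varepsilon)\in(0,\alpha]$ with the following property. If*
$$\max_ic_i\le t_0,\qquad \min_ic_i\ge\alpha^\theta\max_ic_i,\tag{4}$$
*and $\sum_ic_i\le3\alpha$, then*
$$\mathcal L(c)\ge\sum_ic_i-\varepsilon\alpha .$$
*Consequently, in a valid table, any subvector of a row that satisfies (4) has sum at most $(1+\varepsilon)\alpha$.*

Thus Bonferroni's inequality is nearly attained by small critical values spread over fewer than $\theta_*$ powers of $\alpha$. Critical values that are farther apart hardly compete for $\alpha$.

One consequence is of separate interest. List the hypotheses in any fixed order, and multiply the smallest $p$-value by its position $J$ in the list. The product is a $p$-value up to a logarithmic factor that does not depend on the length of the list.

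**Corollary 4.1.** *In each normal model, with the supremum taken over all $n$ and all distributions of $n$ true nulls,*
$$
\sup\Pr(J\,P_J\le a)=(\theta_*+o(1))\,a\log(1/a)\qquad(a\to0).
$$

### 4.3 The largest possible gain

Let $G_m(\alpha)$ be the supremum of the numbers $g$ for which there are weights and a valid table such that

- every entry is at least the corresponding entry of WAP, and
- every first-step entry $c(i,M)$ is at least $g$ times that of WAP.

Under arbitrary dependence, $G_m(\alpha)=1$ by Proposition 3.1.

**Theorem 4.3.** *In each normal model, for $\alpha\le0.05$ and all $m$,*
$$
\frac{\log m}{40(1+\ell)}\ \le\ G_m(\alpha)\ \le\ 6+\frac{5\log m}{2\ell}.
$$
*Moreover,*
$$
\lim_{\alpha\to0}\liminf_{m\to\infty}\frac{G_m(\alpha)\log(1/\alpha)}{\log m}
=\lim_{\alpha\to0}\limsup_{m\to\infty}\frac{G_m(\alpha)\log(1/\alpha)}{\log m}=\frac1{\theta_*}.
$$
*The lower bounds are achieved by windowed WAP with harmonic weights. The upper bounds hold for $\alpha^{-1}\sum_ic(i,M)$ in every valid table.*

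**Remark 4.1.** With harmonic weights and fixed $\alpha\le0.05$, the first row of $\mathrm{WAP}(\alpha,40)$ has a sum that tends to infinity with $m$. By Proposition 3.2(b), any $p$-value monotone procedure that dominates it has worst-case FWER tending to one. So the domination of WAP by WHP has no counterpart for the improved procedure.

*For normal statistics, then, the thresholds of WHP are essentially final, whereas the critical values of WAP can be raised by an unbounded factor when the weights are widely spread.*

## 5 Illustrative examples

The constant 40 is conservative. In the first two examples, $\alpha=0.05$ and the null $p$-values are independent and exactly uniform, so that
$$
\Pr(P_J\le c_J)=\sum_{i=1}^n\int_0^{c_i}(1-x)^{n-1}\,dx .\tag{5}
$$
As in the proof of Lemma 3.1(a), it suffices to check (5) for the rows that differ from those of WAP.

**Example 5.1.** Give one hypothesis weight 200 and give 200 others weight 1. The first-step levels of WAP and WHP are $0.025$ and $0.000125$. Those of $\mathrm{WAP}(\alpha,10/9)$ are $0.045$ and $0.000225$, an increase of 80%.

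A row that differs from WAP contains the heavy hypothesis and $k\le200$ light ones. By (5), its size is at most
$$\int_0^{0.045}(1-x)^k\,dx+0.000225\,k .$$
This is convex in $k$. It equals $0.045$ at $k=0$ and is at most $1/201+0.045<0.05$ at $k=200$. The FWER is therefore controlled.

**Example 5.2.** Take $w_i=1/i$ and $c(i,I)=w_i\max\{\alpha/W(I),\,a\}$, with $a=0.0087$. A row of length $n$ that differs from WAP has size at most
$$
\sum_{r=1}^n\min\Big\{\frac ar,\frac1n\Big\}\le\int_0^n\min\Big\{\frac ax,\frac1n\Big\}dx=a\{1+\log(1/a)\}<0.05 .
$$
The FWER is controlled for every $m$. For $m=10^6$, the first-step levels are about 2.5 times those of WAP.

**Example 5.3.** For given weights, the power ranking of the two orderings can be completely reversed. Fix $\alpha\le0.05$, and use harmonic weights and one-sided tests. Let $X_1\sim N(\mu,1)$ with $\mu>0$, and let $X_2=\dots=X_m\sim N(0,1)$ be independent of $X_1$.

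By (3), $\mathrm{WAP}(\alpha,40)$ rejects $H_1$ whenever $P_1\le\min\{P_2,\ \alpha/(40+40\ell)\}$. The probability of this event does not depend on $m$ and tends to one as $\mu\to\infty$. WHP rejects nothing unless $\min(P_1,P_2)\le\alpha/\log m$. Choosing first $\mu$ and then $m$ large makes the two powers arbitrarily close to one and zero. Other weights would, of course, serve WHP better here.

## 6 Conclusion

Condition (1) plays no role in the optimality of WAP under arbitrary dependence. For normal statistics it identifies, up to constants, which hypotheses must share the level $\alpha$. For small $\alpha$, the exact weight ratio is $\alpha^{\theta_*+o(1)}$, with $\theta_*$ equal to 1, 2 or 4.

The possible gain is logarithmic in $m$ and requires widely spread weights. With our constant, it appears under unknown correlation only for extremely large families. The results therefore do not challenge the recommendation of WHP for clinical trials with a few endpoints. We have not determined the best constants at a fixed level or the behavior at $\theta=\theta_*$, and we have not treated $t$-statistics.

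## 7 Proofs

### 7.1 Proof of Lemma 3.1

(a) Let $J$ index the smallest true null $p$-value. If any true null is rejected, then $H_J$ is the first one, and it is rejected at a remaining set $I\supseteq I_0$. Both $W(I)$ and $S_\rho(w_I)$ are nondecreasing in $I$, so $P_J\le c(J,I)\le c(J,I_0)$. Hence the FWER is at most $\mathcal L(c(\cdot,I_0))$. This row either has sum $\alpha$, in which case Bonferroni's inequality applies, or has window sum $\alpha/C$.

(b) Let $K\subseteq I$ index the subvector of the row at $I$. Take $I_0=K$, set $P_i=0$ outside $I$, and set $P_i=1$ on $I\setminus K$. Almost surely the procedure reaches the remaining set $I$. It then rejects a true null if $P_J\le c(J,I)$. ∎

### 7.2 Proof of Proposition 3.1

Choose $b_i\in(0,c(i,I)]$ with sum $\min\{1,\sum_{i\in I}c(i,I)\}$, and disjoint arcs $[a_i,a_i+b_i)$ of the circle $\mathbb R/\mathbb Z$. Let $U$ be uniform on the circle. Take $I_0=I$, put $P_i=(U-a_i)\bmod1$ for $i\in I$, and put $P_i=0$ otherwise.

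The null $p$-values are uniform. If $U$ lies in arc $i$, then $a_i$ is the first left endpoint met when moving backward from $U$. So $P_i$ is the smallest null $p$-value, $P_i<b_i$, and $H_i$ is rejected. ∎

### 7.3 Proof of Proposition 3.2

(a) Take independent uniform true nulls on $I$ and zero $p$-values elsewhere. An error occurs if $P_i\le g\alpha w_i/W(I)$ for some $i\in I$. This has probability at least $1-e^{-g\alpha}$.

(b) Procedure 2.1 rejects $H_i$ when $P_i=c(i,M)$ and all other $p$-values equal 1. The monotone procedure therefore makes a rejection whenever $P_i\le c(i,M)$ for some $i$. This has probability $1-\prod_i\{1-c(i,M)\}$, which gives the bound. ∎

### 7.4 Two lemmas

Both lemmas hold in all four normal models, and all $p$-values in them are true nulls. Put $\kappa=2$ in the two-sided model and $\kappa=1$ otherwise.

We use the following consequence of Ehrhard's (1983) inequality; see Paouris and Valettas (2018, proof of Theorem 2.1). *If $Z$ is a standard normal vector and $f$ is convex, then $x\mapsto\Phi^{-1}(\Pr\{f(Z)\le x\})$ is concave.*

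**Lemma 7.1.** *Let $Q$ be the smallest of $n$ null $p$-values, and let $t\in(0,1)$. Suppose that $nt\le A$ and $\Pr(Q\le t)\ge\bar\Phi(v)$. Then, for $y>v$ and $D\ge0$,*
$$
\Pr(Q>te^D)\le\Phi\Big(v-\frac{D\,(y-v)}{\log\{A/\bar\Phi(y)\}}\Big).\tag{6}
$$
*In particular, if $nt\le1$ and $\Pr(Q\le t)\ge\delta$ for some $\delta\in(0,\frac12)$, then*
$$\Pr(Q>t\delta^{-8})\le\delta.\tag{7}$$

*Proof.* We have $Q=\kappa\bar\Phi(T)$, where $T=\max_iX_i$ or $T=\max_i|X_i|$. In both cases $T$ has no atoms and is a convex function of a standard normal vector. Define $z$ by $\kappa\bar\Phi(z)=t$, and put $\lambda=\Phi'(z)/\bar\Phi(z)$. Since $\log\bar\Phi$ is concave,
$$
\kappa\bar\Phi(z+x/\lambda)\le te^{-x}\qquad(x\in\mathbb R).\tag{8}
$$

The function $h(x)=\Phi^{-1}(\Pr\{T\le z+x/\lambda\})$ is concave, and $h(0)\le v$. Put $b=\log\{A/\bar\Phi(y)\}$. This is positive because $A\ge nt\ge\bar\Phi(v)$. By (8) and Bonferroni's inequality,
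$$\Pr(T>z+b/\lambda)\le nte^{-b}\le\bar\Phi(y),$$
so $h(b)\ge y$. Unless $h(-D)=-\infty$, concavity gives
$$
h(-D)\le h(0)-\frac Db\{h(b)-h(0)\}\le v-\frac Db(y-v).
$$
By (8), $Q>te^D$ implies $T<z-D/\lambda$. This proves (6).

For (7), take $A=1$, $\bar\Phi(v)=\delta$, $y=2v$ and $D=8\log(1/\delta)$. Half the sum of four independent standard normal variables is standard normal, and it exceeds $2v$ if each of them exceeds $v$. Hence $\bar\Phi(2v)\ge\delta^4$ and $b\le4\log(1/\delta)$. The right side of (6) is then at most $\Phi(-v)=\delta$. ∎

Now let $c$ satisfy $S_{1/e}(c)\le s\le1/5$, and fix a distribution in the model. For integers $k\ge1$, define
$$
B_k=\{i:e^{-k-1}<c_i\le e^{-k}\},\qquad Q_k=\min_{i\in B_k}P_i,\qquad q_k=\Pr(J\in B_k,\ P_J\le c_J).
$$
We call $q_k$ the contribution of block $k$. Then $\Pr(P_J\le c_J)=\sum_kq_k$ and $q_k\le\Pr(Q_k\le e^{-k})$. The critical values in each block sum to at most $s$. Since $e^2/(e-1)<5$, it follows that
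$$
|B_k|\le se^{k+1},\qquad\sum_{j\le x}|B_j|\le5se^x\quad(x\in\mathbb R).\tag{9}
$$

**Lemma 7.2.** *Let $\delta\in(0,\frac12)$ and $d=\log(1/\delta)$.*

*(i) If $q_k>\delta$, then $\sum_{j\le k-9d}q_j\le2\delta$.*

*(ii) $\sum_{k:\,q_k\le\delta}q_k\le\delta(9d+11)$.*

*(iii) $\Pr(P_J\le c_J)\le S_{\delta^9/e}(c)+\delta(9d+13)$.*

*Proof.* (i) Put $t'=e^{-k+8d}$. Since $|B_k|e^{-k}\le es\le1$, inequality (7) gives $\Pr(Q_k>t')\le\delta$. Suppose that $J$ lies in a block $j\le k-9d$ and that $Q_k\le t'$. Then some $p$-value in those blocks is at most $t'$. By (9), this has probability at most $5se^{k-9d}t'\le\delta$.

(ii) For $x\in(0,\frac12)$, let $N(x)$ be the number of blocks with $q_j>x$. If $N(x)>0$, apply (i) with $\delta=x$ to the largest such index $k$. At most one of these blocks has $j\le k-9\log(1/x)$, since two would contribute more than $2x$. Hence $N(x)\le9\log(1/x)+2$, and
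$$
\sum_k\min(q_k,\delta)=\int_0^\delta N(x)\,dx\le\delta(9d+11).
$$

(iii) If no $q_k$ exceeds $\delta$, use (ii). Otherwise let $k$ be the largest index with $q_k>\delta$. Part (ii) covers the blocks $j>k$, and part (i) covers the blocks $j\le k-9d$. The remaining critical values lie in $(e^{-k-1},e^{-k+9d})$. By Bonferroni's inequality they contribute at most $S_{\delta^9/e}(c)$. ∎

### 7.5 Proof of Theorem 4.1

(a) Let $S_\alpha(c)=\alpha/40$, and apply Lemma 7.2(iii) with $s=\alpha/40$ and $\delta=\alpha^3$. Since $\delta^9/e\ge\alpha^{28}$, inequality (2) gives
$$
\mathcal L(c)\le\frac{28}{40}\,\alpha+\alpha^3(27\ell+13).
$$
The function $\alpha^2(27\ell+13)$ is increasing on $(0,0.05]$ and is below $0.24$ at $0.05$. So $\mathcal L(c)\le0.94\alpha$, and Lemma 3.1(a) applies.

(b) Let $c$ have $n$ entries with sum $s$, and suppose that $\min_ic_i\ge\rho\max_ic_i$. Then $nc_i\le s/\rho$ for all $i$. The function $(1-e^{-x})/x$ is decreasing. For independent uniform $p$-values, (5) therefore gives
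$$
\Pr(P_J\le c_J)\ge\sum_ic_i\,\frac{1-e^{-nc_i}}{nc_i}\ge\rho\,(1-e^{-s/\rho}).\tag{10}
$$
By Lemma 3.1(b), each row of a valid table has $S_\rho\le-\rho\log(1-\alpha/\rho)$ whenever $\rho>\alpha$. By (2),
$$
S_\alpha\le S_{2\alpha}+S_{1/2}\le2\alpha\log2-\tfrac12\log(1-2\alpha)\le(1.39+1.06)\,\alpha<\tfrac52\alpha .\qquad∎
$$

### 7.6 Proof of Theorem 4.2(a)

Fix $\theta'\in(\theta_*,\theta)$ and a number $\eta\in(0,1)$, to be chosen in Step 3. Put $\delta=\alpha^{1+\eta}$ and $d=(1+\eta)\ell$, and use the blocks above with $s=\alpha$. All $o(\cdot)$ terms refer to $\alpha\to0$. They are uniform in $c$ and in the distribution.

**Step 1. Reduction to one probability.** By Lemma 7.2(ii), the blocks with $q_j\le\delta$ contribute $o(\alpha)$ in total. If there are no other blocks, we are done. Otherwise let $k$ be the largest index with $q_k>\delta$.

The blocks $j\le k-9d$ contribute at most $2\delta=o(\alpha)$. The blocks with $k-\theta\ell+1\le j\le k$ have critical values in $(e^{-k-1},e^{-k-1}\alpha^{-\theta}]$, so they contribute at most $S_{\alpha^\theta}(c)$.

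Let $V$ be the union of the remaining blocks, those with $k-9d<j<k-\theta\ell+1$. For small $\alpha$, the set $V$ is disjoint from $B_k$, and $9d+1\le19\theta\ell$. By (2) and (9),
$$
\sum_{i\in V}c_i\le19\alpha,\qquad |V|\le5e\,\alpha^{1+\theta}e^k .
$$
Put $t'=e^{-k}\alpha^{-\theta'}$. Some $p$-value in $V$ is at most $t'$ with probability at most $5e\,\alpha^{1+\theta-\theta'}=o(\alpha)$. If there is no such $p$-value and $J\in V$, then $Q_k>t'$. It remains to show that
$$
\pi:=\Pr(Q_k>t'\text{ and }P_i\le c_i\text{ for some }i\in V)=o(\alpha).
$$

**Step 2. A correlation inequality.** In the independent, positive and two-sided models, we claim that
$$
\pi\le19\alpha\,\Pr(Q_k>t').\tag{11}
$$
The argument is that of Šidák (1967). Fix $i\in V$, and let $r_{ij}$ be the correlation of $X_i$ and $X_j$. For $j\in B_k$, write $X_j=r_{ij}X_i+R_j$, where the normal vector $R$ is independent of $X_i$.

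In the independent and positive models, $r_{ij}\ge0$. Hence $\Pr(Q_k>t'\mid X_i=x)$ is nonincreasing in $x$.

In the two-sided model, we use Anderson's (1955) theorem: for a centered normal vector $R$, a symmetric convex set $K$ and a fixed vector $r$, the probability $\Pr(R+xr\in K)$ is even in $x$ and nonincreasing in $|x|$.

In all three models, then, $\Pr(Q_k>t'\mid P_i)$ is nondecreasing in $P_i$. Its covariance with the indicator of $\{P_i\le c_i\}$ is therefore nonpositive, so
$$\Pr(Q_k>t',\,P_i\le c_i)\le c_i\Pr(Q_k>t').$$
Summing over $i\in V$ gives (11).

**Step 3. The three exponents.** Apply (6) to $B_k$ with
$$t=e^{-k},\quad A=e\alpha,\quad\bar\Phi(v)=\delta,\quad y=(1+\sqrt\eta)\,v,\quad D=\theta'\ell .$$
As $\alpha\to0$, we have $v^2\sim2(1+\eta)\ell$ and $-\log\bar\Phi(y)\sim y^2/2$. Hence
$$
\Pr(Q_k>t')\le\Phi\big(\{1-\beta+o(1)\}\,v\big),\qquad
\beta=\frac{\theta'\sqrt\eta}{(1+\eta)(1+\sqrt\eta)^2-1}.
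$$
Note that $\beta\to\theta'/2$ as $\eta\to0$.

*One-sided model.* Here $\theta'>4$, so we can choose $\eta$ with $\beta>2$. For small $\alpha$, this gives $\pi\le\Pr(Q_k>t')\le\Phi(-v)=\delta=o(\alpha)$.

*Positive and two-sided models.* Here $\theta'>2$, so we can choose $\eta$ with $\beta>1$. Then $\Pr(Q_k>t')=o(1)$, and (11) gives $\pi=o(\alpha)$.

*Independent model.* Choose $\eta<\theta'-1$. We may assume $t'<1$, since otherwise $\pi=0$. If $X_i$ has mean $\mu_i\le0$, the density of $P_i$ at $p=\bar\Phi(x)$ is $\exp(\mu_ix-\mu_i^2/2)$, which is nondecreasing in $p$. So the distribution function $F_i$ of $P_i$ is convex, and
$$
\sum_{i\in B_k}F_i(t')\ge\alpha^{-\theta'}\sum_{i\in B_k}F_i(e^{-k})\ge\alpha^{-\theta'}\delta .
$$
By independence, $\Pr(Q_k>t')\le\exp(-\alpha^{1+\eta-\theta'})=o(1)$. Again (11) gives $\pi=o(\alpha)$.

This proves the bound on $\mathcal L(c)$. The validity statement follows from Lemma 3.1(a). ∎

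### 7.7 Proof of Theorem 4.2(b)

Write $s=\sum_ic_i\le3\alpha$. In the independent model, $\theta<1$, and (10) gives
$$\mathcal L(c)\ge s-\frac{s^2}{2\alpha^\theta}\ge s-\tfrac92\alpha^{2-\theta},$$
which suffices. For the other models we construct a correlation matrix.

**Step 1. Construction.** Let $\mathsf B$ be a standard Brownian motion. For $\tau\in[0,1]$, put
$$
Y(\tau)=\begin{cases}\mathsf B(\tau+1)-\mathsf B(\tau)&\text{if }\theta_*=2,\\ \mathsf B(1)-2\mathsf B(\tau)&\text{if }\theta_*=4.\end{cases}
$$
In both cases $Y$ has covariance $1-\frac{\theta_*}2|\tau-\tau'|$, which is nonnegative when $\theta_*=2$. The variable $Y^*=\sup_\tau|Y(\tau)|$ has finite exponential moments of all orders.

Let $\bar c=\max_ic_i$, and define
$$
\gamma=\frac\theta{\theta_*}<1,\qquad\sigma^2=2\gamma\ell,\qquad Y_i=Y\Big(\frac{\log(\bar c/c_i)}{\theta\ell}\Big).
$$
The argument of $Y$ lies in $[0,1]$ by (4). The covariances $\Gamma_{ij}$ of the $Y_i$ satisfy
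$$
\sigma^2\Gamma_{ij}=\sigma^2-|\log(c_i/c_j)|.\tag{12}
$$
Define $z_t$ by $\kappa\bar\Phi(z_t)=t$, and put $r=\sigma/z_{\bar c}$. Then $r\in(0,1)$ for small $\bar c$. Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of $Y$, and set
$$X_i=rY_i+\sqrt{1-r^2}\,\xi_i .$$
This vector belongs to the model under consideration.

**Step 2. The limit $\bar c\to0$.** Keep $\alpha$ fixed. Take any sequence of vectors $c$ with $\min_ic_i\ge\alpha^\theta\bar c$, $s\le3\alpha$ and $\bar c\to0$, and fix a path of $Y$.

For $t\in[\alpha^\theta\bar c,\bar c]$, put $u=(z_t-rY_j)/\sqrt{1-r^2}$. Uniformly in $t$ and $j$, we have $rz_t\to\sigma$, $u/z_t\to1$, and
$$
u^2-z_t^2=\frac{r^2z_t^2-2rz_tY_j+r^2Y_j^2}{1-r^2}=\sigma^2-2\sigma Y_j+o(1).
$$
Since $\bar\Phi(x)\sim\Phi'(x)/x$, it follows, with the same uniformity, that
$$
\Pr(P_j\le t\mid Y)=t\Lambda_j\{1+o(1)\},\qquad
\Lambda_j=\begin{cases}e^{\sigma Y_j-\sigma^2/2}&\text{if }\kappa=1,\\ e^{-\sigma^2/2}\cosh(\sigma Y_j)&\text{if }\kappa=2.\end{cases}
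$$

The events $E_i=\{P_i\le c_i,\ P_j>c_i\text{ for all }j\ne i\}$ are disjoint, and each implies $P_J\le c_J$. Given $Y$, the $p$-values are independent. Also $n\bar c\le3\alpha^{1-\theta}$ and $\Lambda_j\le e^{\sigma Y^*}$. Therefore
$$
\Pr\Big(\bigcup_iE_i\ \Big|\ Y\Big)-\sum_ic_i\Lambda_i\exp\Big(-c_i\sum_j\Lambda_j\Big)\longrightarrow0 .
$$
This difference is bounded in absolute value by the integrable variable $1+3\alpha e^{\sigma Y^*}$, so its expectation tends to zero. The sequence was arbitrary. Hence there is $t_0\in(0,\alpha]$ such that $\bar c\le t_0$ implies
$$
\mathcal L(c)\ge\sum_ic_i\,\mathbb E\Big[\Lambda_i\exp\Big(-c_i\sum_j\Lambda_j\Big)\Big]-\frac{\varepsilon\alpha}2 .\tag{13}
$$

**Step 3. Change of measure.** Weighting the law of $(Y_j)$ by $e^{\sigma Y_i-\sigma^2/2}$ shifts each $Y_j$ by $\sigma\Gamma_{ij}$. When $\kappa=2$, the exponential factor in (13) is unchanged under $Y\mapsto-Y$, so weighting by $\Lambda_i$ gives the same expectation. In both cases, the $i$th expectation in (13) equals $\mathbb E\exp(-c_i\sum_j\Lambda_j')$, where $\Lambda_j'$ is $\Lambda_j$ evaluated at $Y_j+\sigma\Gamma_{ij}$.

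Recall that $\Gamma_{ij}\ge0$ when $\kappa=2$. By (12),
$$
c_i\Lambda_j'\le c_i\exp\big(\sigma Y^*+\sigma^2\Gamma_{ij}-\tfrac12\sigma^2\big)\le c_j\,\alpha^{-\gamma}e^{\sigma Y^*}.
$$
Summing over $j$, we obtain from (13)
$$
\mathcal L(c)\ge s\,\mathbb E\exp\big(-3\alpha^{1-\gamma}e^{\sigma Y^*}\big)-\frac{\varepsilon\alpha}2 .
$$
The expectation does not depend on $c$. It tends to one as $\alpha\to0$, because $\gamma<1$ and $\sigma=o(\ell)$. Choose $\alpha_0$ so that it is at least $1-\varepsilon/6$ for all $\alpha\le\alpha_0$. Then $\mathcal L(c)\ge s-\varepsilon\alpha$.

**Step 4. Valid tables.** In any of the four models, suppose that a subvector of a row satisfies (4) and has sum greater than $(1+\varepsilon)\alpha$. Its entries are at most $\alpha$, so we can delete entries until the sum lies in $((1+\varepsilon)\alpha,3\alpha]$. Condition (4) still holds, and hence $\mathcal L>\alpha$. By Lemma 3.1(b), the table is not valid. ∎

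### 7.8 Proof of Corollary 4.1

The event $\{JP_J\le a\}$ is the event $\{P_J\le c_J\}$ for $c_i=a/i$.

For the upper bound, take $\theta>\theta_*$ and $\alpha=a\{1+\theta\log(1/a)\}$. Since $\alpha\ge a$, (3) gives $S_{\alpha^\theta}(c)\le\alpha$. By Theorem 4.2(a), $\mathcal L(c)\le(1+\varepsilon)\alpha$ for small $a$ and all $n$.

For the lower bound, take $\theta<\theta_*$ and $\alpha=\theta a\log(1/a)$. Let $n=\lfloor N\alpha^{-\theta}\rfloor$ and $c_i'=a/\max(i,N)\le c_i$. For large $N$, the vector $c'$ satisfies (4). As $N\to\infty$, its sum tends to $a(1+\theta\ell)$, which is $(1+o(1))\alpha$ as $a\to0$. By Theorem 4.2(b), $\mathcal L(c)\ge\mathcal L(c')\ge(1-2\varepsilon)\alpha$ for small $a$ and large $N$.

Letting $\varepsilon\to0$ and $\theta\to\theta_*$ completes the proof. ∎

### 7.9 Proof of Theorem 4.3

**Lower bounds.** Take harmonic weights. By (3), the first row of $\mathrm{WAP}(\rho,C)$ is at least
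$$\frac{\log m}{C\{1+\log(1/\rho)\}}$$
times that of WAP. Theorem 4.1(a) gives the first lower bound. For $\theta>\theta_*$ and small $\alpha$, Theorem 4.2(a) gives
$$
\liminf_{m\to\infty}\frac{G_m(\alpha)}{\log m}\ge\frac{1-\varepsilon}{1+\theta\ell}.\tag{14}
$$

**Upper bounds.** A valid table with gain $g$ has $g\alpha\le\sum_ic(i,M)$. The entries not exceeding $\alpha/m$ sum to at most $\alpha$. The others lie in $(\alpha/m,1)$, which is covered by $\lceil\log(m/\alpha)/\ell\rceil$ intervals of the form $[\alpha t,t]$. By Theorem 4.1(b),
$$g\le1+\frac52\Big(2+\frac{\log m}{\ell}\Big).$$

Now let $\theta<\theta_*$, let $\alpha$ be small, and take $t_0$ from Theorem 4.2(b). Cover $(\alpha/m,t_0]$ by intervals $[\alpha^\theta t,t]$ with $t\le t_0$, and cover $(t_0,1)$ by intervals $[\alpha t,t]$. Theorems 4.2(b) and 4.1(b) give
$$
\frac1\alpha\sum_ic(i,M)\le1+(1+\varepsilon)\Big\lceil\frac{\log(m/\alpha)}{\theta\ell}\Big\rceil+\frac52\Big\lceil\frac{\log(1/t_0)}\ell\Big\rceil .
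$$
Since $t_0$ does not depend on $m$,
$$
\limsup_{m\to\infty}\frac{G_m(\alpha)}{\log m}\le\frac{1+\varepsilon}{\theta\ell}.\tag{15}
$$
Multiply (14) and (15) by $\ell$ and let $\alpha\to0$. Then let $\varepsilon\to0$ and $\theta\to\theta_*$. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6, 170–176.

Benjamini, Y. and Hochberg, Y. (1997). Multiple hypotheses testing with weights. *Scandinavian Journal of Statistics* 24, 407–418.

Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Annals of Probability* 43. arXiv:1311.5592.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica* 53, 281–301.

Gordon, A. Y. and Salzman, P. (2008). Optimality of the Holm procedure among general step-down multiple testing procedures. *Statistics & Probability Letters* 78, 1878–1884.

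Holm, S. (1979). A simple sequentially rejective multiple test procedure. *Scandinavian Journal of Statistics* 6, 65–70.

Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, 271–272. Birkhäuser.

Lehmann, E. L. and Romano, J. P. (2005). Generalizations of the familywise error rate. *Annals of Statistics* 33, 1138–1154.

Li, B. and Guo, W. (2026). Weighted Holm procedures: theory, properties, and recommendations. arXiv:2604.20016.

Lopes, M. E. and Yao, J. (2022). A sharp lower-tail bound for Gaussian maxima with application to bootstrap methods in high dimensions. *Electronic Journal of Statistics* 16. arXiv:1809.08539.

Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika* 63, 655–660.

Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Processes and their Applications* 3, 1–18.

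Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Annals of Probability* 46. arXiv:1611.01723.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62, 626–633.

Tamhane, A. C. and Liu, L. (2008). On weighted Hochberg procedures. *Biometrika* 95, 279–294.

Xi, D., Glimm, E., Maurer, W. and Bretz, F. (2017). A unified framework for weighted parametric multiple test procedures. *Biometrical Journal* 59, 918–931.

Xie, C. (2012). Weighted multiple testing correction for correlated tests. *Statistics in Medicine* 31, 341–352.
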